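# $n$-Block Broadcast at Full Bandwidth with Arbitrary Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a schedule for broadcasting one block can be turned into a schedule for broadcasting $n$ blocks at full bandwidth. The system has $p$ fully connected, one-ported processors with arbitrary sending and receiving speeds and arbitrary pairwise latencies of at most $D$. A message may wait for a busy receiver. If one block can be broadcast in time $b$, then broadcast and irregular all-to-all broadcast of $n$ indivisible blocks can be done in time $\Lambda+O(b+D)$, where $\Lambda$ is the lower bound given by the port capacities. If all ports handle one block per time unit and $D\ge2$, the optimal broadcast times satisfy
$$n-1+T(1)\;\le\; T(n)\;\le\; n-1+T(1)+O\Big(D+\frac{D\log\log\log p}{\log D}\Big).$$
In the worst case, the last term is optimal up to a constant factor and an additive constant. For such ports and metric latencies, $T(n)=n-1+\Theta(T(1))$. The schedules are computed centrally, in polynomial time, from the given single-block schedule.

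## 1 Introduction

In a homogeneous, fully connected, one-ported system, $n$ blocks can be broadcast to $p$ processors in exactly $n-1+\lceil\log_2p\rceil$ rounds [3, 8, 14]. Träff [12] showed that each processor can compute its part of such a schedule in $O(\log p)$ steps, and left systems with non-homogeneous communication for further work. The formula says that pipelining is free: the first block takes the optimal single-block time, and each further block adds one round. We determine how much of this survives when every pair of processors has its own latency.

The model is as follows. There are $p\ge3$ processors $0,\dots,p-1$. Processor $v$ has a *send gap* $g_v>0$ and a *receive gap* $h_v>0$. Each ordered pair $u\ne v$ has a real *latency* $d(u,v)$ with $\max(g_u,h_v)\le d(u,v)\le D$. We assume neither symmetry nor the triangle inequality.

A transfer of a block from $u$ to $v$ occupies the send port of $u$ during an interval $[s,s+g_u)$ and the receive port of $v$ during an interval $[t-h_v,t)$, where $t\ge s+d(u,v)$. The sender must know the block at time $s\ge 0$, and the receiver knows it from time $t$. The intervals on a port are disjoint. Since $t$ may exceed $s+d(u,v)$, messages can wait at the receiver, as in the buffered variant of the LogP model in [6]. Blocks are neither split nor coded. We speak of *unit gaps* if all $g_v=h_v=1$. The homogeneous system has unit gaps and $d\equiv1$.

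In the all-to-all broadcast problem, processor $v$ is the only source of $n_v$ of the $n$ blocks, and every processor must learn every block. Counting the work on the ports shows that this takes time at least
$$\Lambda=\max\Big\{\max_v n_vg_v,\ \ \max_v\,(n-n_v)h_v,\ \ \frac{n(p-1)}{\sum_v1/g_v}\Big\}.$$
Broadcast is the case $n_0=n$, and we write $T(n)$ for its optimal time. With unit gaps, some block is not sent by the root $0$ before time $n-1$. Therefore
$$T(n)\ge n-1+T(1).\tag{1}$$

The two terms of (1) call for different schedules. A fast single-block schedule lets a few well-placed processors send many times. At full bandwidth, a processor can send only once per block on average, and all receive ports and all but one port's worth of sending capacity are needed.

For uniform latency $D$ and unit gaps, Karp, Sahay, Santos and Schauser [6] obtained $T(n)\le n+T(1)+O(D)$; see also Bar-Noy and Kipnis [2]. Applying this to arbitrary latencies, by treating them all as $D$, gives an overhead of $O(D+D\log p/\log D)$ however small $T(1)$ is. For non-uniform latencies, the single-block problem is NP-hard, and Bar-Noy, Guha, Naor and Schieber [1] gave an approximation algorithm.

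For unequal speeds without latencies, bounds of the form $\Lambda$ are attained when the data are infinitely divisible [7, 10]. Mathieu [9] compares the delays of one block and of a stream of blocks under unequal speeds, also without latencies. Steady-state scheduling [4] optimizes throughput on heterogeneous platforms, but does not relate the additive overhead to $T(1)$. Routing and coding schemes for broadcasting many packets are studied in [5]. Yang [15] characterizes the optimal bandwidth of the common collective operations, and names simultaneous optimization of delay as a next step.

This paper reduces the $n$-block problem to the single-block problem for arbitrary latencies. For $D\ge2$, let
$$\Phi(p,D)=D+\frac{D\,\log_2\log_2\log_2\max(p,16)}{\log_2D}.$$
Distinguishing whether $D\ge\log\log p$ shows that $\Phi=O(D+\log\log p)$. Given any single-block schedule of length $b$, we prove the following.

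- For arbitrary gaps, all-to-all broadcast can be done in time $\Lambda+O(b+D)$ (Theorem 1).
- For unit gaps, broadcast can be done in time $n-1+b+O(\Phi)$ (Theorem 2). With $b=T(1)$, both terms of (1) are attained with coefficient one.
- For all $p$ and $D\ge 2$, some system with unit gaps exceeds (1) by $\Omega(\Phi)-O(1)$ for all large $n$ (Theorem 3). In particular, the excess is unbounded even for latencies in $[1,2]$.

All hidden constants are absolute.

Two ingredients come from earlier work. Letting a group of processors take turns in the role of one tree node is the block-cyclic assignment of [6], and is also used in [11]. Spreading a block first within a part of the system, and then from that part to the rest, appears in [2, 9]. Here the parts are cut out of an arbitrary single-block tree, in a way that loses no port capacity.

## 2 Algorithms

We first describe single-block schedules as trees. We then give the construction for arbitrary gaps, followed by the sharper construction for unit gaps. Throughout, $q=\lceil\log_2p\rceil$.

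### 2.1 Broadcast trees

A *tree* is an ordered, rooted tree on some of the processors. We call its root the *top*, number the children of a vertex from $0$, and write $\deg(u)$ for the number of children of $u$. Put $t(\text{top})=0$ and
$$t(v)=t(u)+kg_u+d(u,v)\qquad\text{if $v$ is child number $k$ of $u$.}$$
The *height* of the tree is $\max_v t(v)$.

**Observation 1.** In any schedule, the transfers by which the processors first learn a given block form a spanning tree, with children ordered by sending time. If the source first sends the block at time $s$, then no other processor $v$ knows it before time $s+t(v)$.

Conversely, every tree can be executed within its height. So $T(1)$ is the least height of a spanning tree with top $0$.

**Observation 2.** In a tree of height $b$, every vertex satisfies $t(u)+\deg(u)g_u\le b$. The height does not grow when we delete subtrees or pass to a subtree.

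The inequality follows by applying $d(u,v)\ge g_u$ to the last child of $u$.

**Observation 3.** If all ports are free, the number of processors that know a block can be doubled, up to $p$, in time $D$. Hence $T(1)\le Dq$.

### 2.2 Broadcast and all-to-all broadcast with arbitrary gaps

Let a spanning tree of height $b$ be given, with any top. Scale time so that $\Lambda=n$, and put $c_v=1/g_v$ and $\varphi_v=n_v/n$. Then $D\ge1$ and
$$\varphi_v\le c_v,\qquad (1-\varphi_v)h_v\le1,\qquad \sum_v(c_v-\varphi_v)\ge p-2.\tag{2}$$

The blocks will be handled in batches. Each block of a batch is spread over its own small subtree, whose members then send it directly to everybody else. No tree edge is in more than two of these subtrees, so one pass through the tree serves the entire batch.

Call $v$ *tight* if $c_v<2\varphi_v$. A tight processor may have no capacity to spare for the tree.

**Lemma 1.** There is a spanning tree of height at most $10b+2D$ in which all tight processors are leaves.

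*Proof.* The rates $c_v$ of the tight processors sum to less than $2$. By (2), those of the others sum to more than $p-3$. Let $w$ be a fastest processor that is not tight. If $p=3$, make the other two processors children of $w$.

Otherwise $c_w>(p-3)/p\ge1/4$. By Observation 2, the tight processors have fewer than $2b$ children in total. Cut these children, and $w$, from their parents. Append the tops of the components not containing $w$ as last children of $w$. The last of these transfers starts by time $b+2b\,g_w\le9b$, so the height is at most $9b+D+b$. ∎

Fix this tree and let $b'$ be its height. Put $B=\lceil b'+D\rceil$, $M=10B$ and $N=\lceil n/M\rceil$. We use a standard rounding fact.

**Lemma 2.** For reals $a_v\ge0$ there are integers $a_{j,v}$, $0\le j<N$, such that each $a_{j,v}$, each $\sum_va_{j,v}$ and each $\sum_{j<k}a_{j,v}$ is obtained by rounding $a_v$, $\sum_va_v$ and $ka_v$, respectively, up or down.

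*Proof.* Send flow $Na_v$ from a source to a node $(v,N-1)$. Node $(v,j)$ passes $ja_v$ to $(v,j-1)$ if $j>0$, and passes $a_v$ to a node $j$. Node $j$ passes $\sum_va_v$ to a sink. By the integrality theorem for flows with lower and upper bounds, all arc values can be rounded up or down while keeping a flow. ∎

Applying Lemma 2 to $a_v=M\varphi_v$ gives integers $m_{j,v}$ with $\sum_vm_{j,v}=M$ and $\sum_jm_{j,v}\ge n_v$. We divide the blocks into $N$ batches such that batch $j$ has at most $m_{j,v}$ blocks with source $v$.

Applying the lemma to $a_v=M(c_v-\varphi_v)$ gives integers $z_{j,v}$. We call $z_{j,v}$ the *budget* of $v$ in batch $j$. By (2), the budgets of a batch sum to at least $M(p-2)$. If $v$ is not tight, then
$$z_{j,v}\ge Mc_v/2-1\ge(M/2-D)c_v\ge2b'c_v\ge2\deg(v).$$
Tight processors are leaves, so $z_{j,v}\ge2\deg(v)$ for all $v$. Algorithm 1 spends the budgets.

**Algorithm 1.** Choosing the senders for one batch. Each block gets its own subtree $S$.

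1. Start the first block with $S=\{\text{top}\}$, and follow the depth-first tour of the tree.
2. When the tour crosses an edge to a vertex outside $S$, add the vertex to $S$. Charge one unit to the budget of the upper end of the edge. This unit is a *tree transfer* of the current block down the edge.
3. When the tour is at $v$ for the last time, charge the remaining units of $v$, one by one. Each unit is a *direct transfer* of the then current block from $v$.
4. As soon as $p-2$ units have been charged for the current block, start the next block with $S=\{\text{current vertex}\}$. Stop if there is no next block.

In addition, each block has one *injection*, from its source to the top of its subtree $S$. Injections are not charged to the budgets.

**Lemma 3.** Algorithm 1 completes all blocks of the batch within the budgets, and puts at most two tree transfers on each edge. Receivers can be chosen such that every processor other than the source receives each block exactly once.

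*Proof.* The tour crosses each edge twice. So Step 2 charges $v$ at most $2\deg(v)$ times, and it does so before Step 3 is applied to $v$. A complete tour would charge all units, which suffices for $M$ blocks.

A block with subtree $S$ has one injection and $|S|-1$ tree transfers, which reach each vertex of $S$ once. It also has $p-1-|S|$ direct transfers, all sent from $S$. If the source is outside $S$, we address these to the other processors outside $S$.

If the source is in $S$, one more processor outside $S$ needs the block. We readdress to it the one transfer that was addressed to the source. If this was a tree transfer, it counts as direct from now on. ∎

It remains to fix the times. Each transfer is a job on a send port and a job on a receive port. Let *window* $j$ be the interval $[jM,(j+1)M)$. The jobs of batch $j$ are released as follows.

| Jobs | Released at | Priority |
|---|---|---|
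| sending injections | $jM$ | regular |
| receiving injections | $(j+3)M$ | regular |
| tree transfers | during window $j+5$ | high |
| sending direct transfers | $(j+6)M$ | regular |
| receiving direct transfers | $(j+9)M$ | low |

Whenever a port is free and jobs are waiting, it starts one of highest priority, taking equal priorities in order of release. Jobs are not interrupted.

A vertex becomes *ready* at the first time, from $(j+5)M$ on, at which it has received all its tree transfers of batch $j$. It then releases its own tree sends in the order of its children. The receive job of a tree transfer from $u$ to $v$ that starts at time $s$ is released at time $s+d(u,v)-h_v$.

**Proposition 1.** These rules give a valid schedule of length at most $n+11M$.

*Proof.* We first show that $v$ is ready by time $(j+5)M+5t(v)$, by induction on $j$ and then down the tree. Let $u$ be ready at time $\tau$, and let $v$ be its child number $k$. The port of $u$ may first have to finish one other job. The last tree transfer to $v$, if there is one, therefore starts by $\tau+(2k+2)g_u$. From the release of its receive job, the port of $v$ needs to finish at most one other job and two tree jobs. So $v$ is ready by
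$$\tau+(2k+2)g_u+d(u,v)+2h_v\le\tau+5\big(kg_u+d(u,v)\big).$$
Since $5b'<M$, the tree jobs of batch $j$ are executed within window $j+5$. They take time at most $2B$ on any port.

Next, fix a port and $k$ consecutive windows. We claim that the regular and tree jobs released in these windows have total length at most $kM+6B$.

- On the send port of $v$, the injections take at most $(kM\varphi_v+2)g_v$. The direct and tree sends belong to $k$ consecutive batches, except for the tree sends of one further batch. They take at most $(kM(c_v-\varphi_v)+2)g_v+2B$.
- On the receive port of $v$, all jobs of $k$ consecutive batches take at most $(kM(1-\varphi_v)+2)h_v\le kM+2B$. The tree jobs of at most two further batches add $4B$.

It follows that a regular job released at time $yM$ is finished by time $(y+2)M$. Suppose not. Let $x\le y$ be the largest integer such that all regular jobs released before time $xM$ are finished by then. The port is then busy throughout windows $x,\dots,y+1$. It works only on at most one job begun earlier, on regular and tree jobs released in windows $x,\dots,y$, and on tree jobs of window $y+1$. These have total length at most
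$$B+(y-x+1)M+6B+2B<(y-x+2)M,$$
a contradiction.

Hence the injections of batch $j$ are sent by time $(j+2)M$ and received by time $(j+5)M$. The direct transfers are sent between times $(j+6)M$ and $(j+8)M$. Since $D\le M$, no receive job starts too early, and every sender knows its block in time.

Finally, let the last busy period of a receive port start at time $\tau$. Its jobs were released at time $\tau$ or later, so they belong to batches $j\ge\tau/M-9$. They take at most $(N+9-\tau/M)M+2B$. The port therefore finishes by time $(N+9)M+2B\le n+11M$. ∎

Undoing the scaling gives our first theorem.

**Theorem 1.** Consider arbitrary gaps, arbitrary latencies of at most $D$, and any assignment of $n$ blocks to single sources. From a single-block broadcast schedule of length $b$, one can compute an all-to-all broadcast schedule of length at most $\Lambda+O(b+D)$. The number of steps is polynomial in $p$ and $n$.

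### 2.3 Trees of small degree

From now on, all gaps are $1$ and all blocks start at the root $0$. The construction above loses a constant factor on $b$. To avoid this, we will run small pieces of the tree with no delay at all, and this requires small degrees.

Rounding up, we take $D\ge2$ to be an integer. By Observation 3, we may assume $b\le Dq$. Put
$$J=\lceil\log_2(2q^2)\rceil,\qquad K=(J+2)D,\qquad P=K+1,\qquad s=\Big\lfloor\frac{p}{4KP}\Big\rfloor .$$
Note that $K\ge10$.

**Lemma 4.** From a spanning tree with top $0$ and height $b\le Dq$, one can compute in polynomial time a tree with top $0$, at least $p/2$ vertices, height at most $b$ and all degrees at most $K$.

*Proof.* Call a vertex *late* if its child number is at least $K$ and no proper ancestor has this property. The subtrees of the late vertices are disjoint. If they contain at most $p/2$ vertices, we delete them and are done. Otherwise we construct a spanning tree of height at most $b-D$ and start over. This can happen at most $q$ times.

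If a late vertex is child number $k$ of $u$, give it the type
$$\big(\lfloor t(u)/D\rfloor,\ \lfloor(t(u)+k)/D\rfloor\big)\in\{0,\dots,q-1\}^2 .$$
For some type $(x,y)$, the subtrees contain more than $p/(2q^2)$ vertices. Since $k\ge K$, we have $y-x\ge J+2$.

Keep the transfers on the paths from $0$ to the parents of the late vertices of this type. They end before time $(x+1)D$. Keep also the transfers into and within the subtrees of these late vertices, but execute them $(y-x-1)D$ time units earlier. They then start no earlier than $(x+1)D$, so the schedule is valid.

More than $p/(2q^2)$ processors now know the block by time $b-(J+1)D$. With $J$ doubling steps, all know it by time $b-D$. Observation 1 gives the new tree. ∎

**Lemma 5.** If $s\ge1$, there are $P$ disjoint trees that avoid processor $0$, each with exactly $s$ vertices, height at most $b$ and degrees at most $K$.

*Proof.* In the tree of Lemma 4, take a deepest vertex whose subtree has at least $s$ vertices. This subtree has at most $1+K(s-1)\le Ks$ vertices. Cut it off, delete leaves from it until $s$ vertices remain, and repeat. Before each of the $P$ cuts, the remaining tree has at least $p/2-(P-1)Ks>Ks$ vertices. So the chosen vertex is never $0$. ∎

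We call these trees the *pieces*.

### 2.4 The broadcast schedule for unit gaps

Let $Y$ be the set of the $Ps$ processors in the pieces, with $Y=\emptyset$ if $s=0$. Let $W$ be the set of all other non-root processors, and put $f=\max(s,1)$.

Divide $W$ into *classes* $Q_0,\dots,Q_{R-1}$ of size $D$, the last one possibly smaller. If $s\ge1$, then $Ps\le p/40$ and $|W|\ge p/2$. It follows in all cases that
$$R\ge f,\qquad |W|-R\ge(|W|-1)/2\ge Ps .\tag{3}$$

Arrange the classes in a forest. Classes $Q_0,\dots,Q_{f-1}$ form level $0$. The children of $Q_j$ are those of $Q_{f+jD},\dots,Q_{f+jD+D-1}$ that exist, so the last class has none. Since $p/f\le8KP$, the largest level $E$ satisfies
$$E\le1+\log_D(8KP)=O(\Phi/D).$$
Define
$$H_0=\lceil b\rceil+2D,\qquad H_1=H_0+2D(E+1),\qquad H_2=H_1+2,\qquad H_3=H_2+4+D .$$
Block $i$, for $0\le i<n$, passes through three stages.

**Stage 1.** At time $i$, the root sends the block to the top of piece $i\bmod P$, which receives it at time $i+D$. The piece executes its tree, so its vertex $v$ receives the block at time $i+D+t(v)$. After serving its children, $v$ immediately sends one more copy. By Observation 2, these $s$ extra copies can be received at time $i+H_0$. They go to the $f$ classes of level $0$. If $s=0$, the root sends to $Q_0$ instead.

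A processor $v\in Y$ thus uses its send port for $\deg(v)+1\le P$ consecutive time units in every $P$.

**Stage 2.** The *representative* of class $Q$ for block $i$ is its member number $i\bmod|Q|$. If $Q$ is on level $e$, the representative receives the block at time $i+H_0+2De$ and immediately sends $|Q|$ copies in succession. One copy goes to the representative of each child class. There is enough time, since the last copy starts after at most $D-1$ time units and has latency at most $D$. Each member is the representative once in $|Q|$ blocks, so its sends do not overlap.

This leaves $|W|-R+f$ copies, all of which can be received by time $i+H_1$. If $s=0$, they suffice for the $|W|-R$ members of $W$ that are not representatives. We then drop the spare copy and omit Stage 3.

If $s\ge1$, we send $(P-1)s$ of the copies to the members of $Y$ outside piece $i\bmod P$. This is possible by (3). The remaining copies go to non-representatives in $W$. Exactly $y=(P-2)s$ members of $W$ are then still not served.

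**Stage 3.** These $y$ processors are served by members of $Y$, using the time that Stage 1 leaves free on their send ports. The *slots* of $v\in Y$ are the unit intervals with endpoints in $t(v)+\mathbb Z$. Its Stage 1 sends fill whole slots, and we call the other slots *free*.

**Lemma 6.** The free slots can be assigned such that each block $i$ gets $y$ slots that start in $[i+H_2,\ i+H_2+4)$.

*Proof.* Take a half-open interval of integer length $j$. Each $v\in Y$ has $j$ slots that start in it, and Stage 1 uses at most $(j/P+1)(\deg(v)+1)$ of them. We have $\sum_{v\in Y}(\deg(v)+1)\le2Ps$ and $P\ge6$. So the number of free slots that start in the interval is at least
$$jPs-2(j+P)s=jy-2Ps\ge(j-3)y .$$

Now take any set of blocks. The union of their permitted intervals is a disjoint union of intervals of integer length. A component of length $j$ accounts for at most $j-3$ blocks. Hall's theorem gives the assignment. ∎

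The Stage 3 copies can thus be received by time $i+H_3$. We must still fit all receptions on the receive ports, and show that the members of $Y$ know block $i$ by time $i+H_2$.

**Proposition 2.** The receptions can be scheduled such that those within the pieces and at the representatives occur at the stated times. Moreover, block $i$ is known to all of $Y$ by time $i+H_2$, and to all of $W$ by time $i+H_3+2$.

*Proof.* Fix $v\ne0$. If $v\in Y$, let $m=P$ and $H=H_1$. If $v$ is in class $Q$, let $m=|Q|$ and $H=H_3$. For some $a$ and $\tau$, the blocks $i\equiv a\pmod m$ must be received at exactly time $i+\tau$. Every other block $i$ can be received at any time from $i+H$ on.

Choose $\tau'\in[H,H+1)$ with $\tau'-\tau$ an integer, and let receive slot $i$ be the unit interval that ends at $i+\tau'$. The prescribed receptions lie in the slots of one residue $a'$ modulo $m$.

Give a block $i\not\equiv a$ slot $i+1$ if its residue lies in the cyclic range $a',a'+1,\dots,a-1$, which is empty when $a'\equiv a$. Otherwise give it slot $i$. These slots are distinct and avoid the residue $a'$. Each such block $i$ is received by time $i+H+2$. ∎

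Since $H_3+2=b+O(D(E+1))$, we have proved the following.

**Theorem 2.** Consider unit gaps and arbitrary latencies in $[1,D]$, where $D\ge2$. From a single-block broadcast schedule of length $b$, one can compute a broadcast schedule in which all processors know block $i$ by time $i+b+O(\Phi(p,D))$, for $0\le i<n$. The number of steps is polynomial in $p$ and $n$. In particular,
$$n-1+T(1)\le T(n)\le n-1+T(1)+O(\Phi(p,D)).$$

With unit gaps, $T(1)\ge\log_2p$. If the latencies form a metric, then $d(0,v)\le T(1)$ for all $v$, so we can take $D=2T(1)$. This gives:

**Corollary 1.** With unit gaps and metric latencies, $T(n)=n-1+\Theta(T(1))$.

In both constructions, each block travels along a spanning tree. As in [13], we can therefore construct a schedule for the transposed system and run it backwards. This gives the corresponding upper bounds for reduction and reduce-scatter with an associative, commutative operator, when computation is not charged.

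## 3 Lower Bounds

We now show that the term $\Phi$ is necessary. All gaps are $1$, and $D\ge2$ is real. Our examples are *stars*: processor $v$ is attached to a single switch by a cable of delay $\ell_v/2$, with $1\le\ell_v\le D$. Thus $d(u,v)=(\ell_u+\ell_v)/2$.

For a tree with top $0$, put $\sigma(0)=0$, and $\sigma(v)=\sigma(u)+\ell_u+k$ if $v$ is child number $k$ of $u$. By induction,
$$t(v)=\sigma(v)+(\ell_v-\ell_0)/2.$$

Fix an optimal $n$-block schedule and put $H=T(n)-(n-1)$. By Theorem 2, we can take $n$ so large that $T(n)\le9n/8$. Observation 1 gives one tree for each block. Early blocks may travel slowly, but the receive ports limit the average delay.

**Lemma 7.** For every $v$, the mean of $t(v)$ over the $n$ trees is at most $H$, and the mean of $\deg(v)$ is at most $9/8$.

*Proof.* The times at which the root first sends the blocks are at least one apart, so their mean is at least $(n-1)/2$. The times at which $v\ne0$ learns the blocks are also at least one apart, so their mean is at most $T(n)-(n-1)/2$. Subtracting gives the first claim. The second holds because $v$ can make at most $T(n)$ sends. ∎

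### 3.1 The linear term

**Proposition 3.** There is a star with $H\ge T(1)+D/4-O(1)$.

*Proof.* Let $z=\lceil p/4\rceil$ processors, among them the root, be *fast* with $\ell_v=1$. Let the other $m=p-z$ be *slow* with $\ell_v=D$. Then $1/3\le z/m\le2/3$. One block can be doubled among the fast processors, each of which then serves at most three slow ones. So $T(1)\le\log_2p+D/2+O(1)$.

In a given tree, let $\sigma'$ be $\sigma$ computed with all $\ell_v=1$. At most $2^j$ vertices have $\sigma'\le j$. Hence the mean of $\sigma'$ over the slow processors is at least $\log_2m-2$.

A slow processor has $t(v)\ge\sigma'(v)+(D-1)/2$, and a further $D-1$ is added if its parent is slow. By Lemma 7, on average at most $9z/8\le3m/4$ slow processors have a fast parent. Averaging over the trees and the slow processors gives
$$H\ge\log_2m-2+(D-1)/2+(D-1)/4 .\qquad∎$$

### 3.2 The triple logarithm

In the second star, the cables lengthen slowly with the processor number. A single block uses the shortest cables first, and uses each of them many times. In a stream of blocks, a processor of large degree can be used only rarely. The trees must therefore use longer cables or smaller degrees, and both cost time.

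In this subsection, $p$ exceeds a sufficiently large absolute constant, and $D\le\ln\ln p$. Put
$$X=\ln p,\qquad \eta=\frac D{2X},\qquad L(x)=\frac D2+\eta x\quad(x\ge0),\qquad \ell_v=L(\ln(v+1)).$$
Let $\theta(x)>0$ be the solution of $e^{-\theta}+e^{-\theta L(x)}=1$. This is the growth rate of a broadcast with uniform latency $L(x)$. Put
$$\psi(x)=1/\theta(x),\qquad G(x)=\int_0^x\psi(y)\,dy,\qquad \kappa=\theta(0)D/2 .$$

**Observation 4.** The function $\theta$ is decreasing and at most $\ln2$. Moreover $\kappa=\Theta(\ln D)$, $G(X)\le DX/\kappa$ and $0\le\psi'\le\eta/\kappa$.

Indeed, $\theta L=-\ln(1-e^{-\theta})$ is increasing, so $\theta L\ge\kappa\ge\ln2$. This bounds $G(X)$. Implicit differentiation gives $0\le-\theta'\le\eta\theta/L$, which bounds $\psi'$. Finally, $\theta(0)/2\le e^{-\kappa}\le\theta(0)$ gives $D/2\le\kappa e^\kappa\le D$.

**Lemma 8.** $T(1)\le G(X)+3D$.

*Proof.* Attach processors $1,2,\dots$ in this order, each at the free position with the least $\sigma$. Let $N(\tau)$ count the processors with $\sigma\le\tau$.

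Define $x(\tau)=0$ for $0\le\tau\le D$. For larger $\tau$, define $x(\tau)$ by
$$\tau=D+\int_0^{x(\tau)}\psi(y+2\kappa)\,dy,$$
up to the time $\tau^*$ at which $x(\tau^*)=X$. By Observation 4, $\tau^*\le D+G(X)+2\eta X=G(X)+2D$. Since $t(v)\le\sigma(v)+D$, it suffices to show that $N(\tau)\ge e^{x(\tau)}$ for $0\le\tau\le\tau^*$.

We use induction on $\lceil\tau\rceil$. The case $\tau\le D$ is trivial. Suppose that $\tau>D$ and $N(\tau)<e^{x(\tau)}$, and write $L=L(x(\tau))\in[1,D]$ and $\theta=\theta(x(\tau))$. As $N(\tau)<p$, all positions with $\sigma\le\tau$ are filled. The processors in them have $\ell_v\le L$. So each processor with $\sigma\le\tau-L$ has a child with $\sigma\in(\tau-1,\tau]$, and
$$N(\tau)\ge N(\tau-1)+N(\tau-L)\ge e^{x(\tau-1)}+e^{x(\tau-L)} .$$

The slope of $x$ is at most $\theta(0)=2\kappa/D$. On $[\tau-D,\tau]$ we therefore have $x(\cdot)+2\kappa\ge x(\tau)$, so the slope there is at most $\theta$. Hence $N(\tau)\ge e^{x(\tau)}(e^{-\theta}+e^{-\theta L})=e^{x(\tau)}$, a contradiction. ∎

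**Proposition 4.** For this star, $H\ge T(1)+\Omega(D\ln\ln\ln p/\ln D)-O(D)$.

*Proof.* In each of the $n$ trees, give every processor $v$ a dummy leaf as its last child. It then has $r_v=\deg(v)+1$ children. Let $Z$ be the mean of $\sigma$ over all dummy leaves of all trees. Since $\sigma(v)\le t(v)$, Lemma 7 gives $Z\le H+D+1$. By Lemma 8, it suffices to prove
$$Z\ge G(X)+\Omega(D\ln\ln X/\kappa)-O(D).$$
As $G(X)\le DX/\kappa$, we may assume $Z\le2DX/\kappa$.

In each tree, follow the path from the top to a uniformly random dummy leaf. Let $\pi_v$ be the probability that it visits $v$, and put $x_v=-\ln\pi_v$. Along the path, $x$ grows from $0$ to $X$. Given a visit to processor $v$, let $k$ be the number of the next child and $\mu_k$ its conditional probability. The increase in $x$ is $\Delta=-\ln\mu_k$.

Write $\mathrm E_v$ for this conditional expectation. Write $\langle F\rangle=\frac1n\sum\pi_vF_v$, where the sum is over all trees and all processors $v$. Then
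$$Z=\langle\ell_v+\mathrm E_vk\rangle,\qquad X=\langle\mathrm E_v\Delta\rangle,\qquad G(X)=\big\langle\mathrm E_v[G(x_v+\Delta)-G(x_v)]\big\rangle .$$
The quantity $\mathrm E_v\Delta$ is the entropy of $k$. For every $\vartheta>0$, Gibbs' inequality gives
$$\mathrm E_v\Delta\le\vartheta\,\mathrm E_vk+\ln\frac{1-e^{-\vartheta r_v}}{1-e^{-\vartheta}} .\tag{4}$$

*The number of hops.* Let $A=\langle1\rangle$. Since $\ell_v\ge D/2$, we have $A\le2Z/D\le4X/\kappa$. Inequality (4) with $\vartheta=\kappa/(4D)\le1$ gives $X\le X/2+A\ln(8D/\kappa)$. Hence
$$A=\Theta(X/\kappa),\qquad \eta A=\Theta(D/\kappa).\tag{5}$$

*The main inequality.* Now use (4) with $\vartheta=\theta(x_v)\le1$. It gives
$$\psi(x_v)\,\mathrm E_v\Delta\le\mathrm E_vk+L(x_v)-e^{-r_v}.$$
By Observation 4, $G(x+\Delta)-G(x)\le\psi(x)\Delta+\eta\Delta^2/(2\kappa)$. Also, $\ell_v-L(x_v)=\eta\ln((v+1)\pi_v)$. Together these give
$$Z-G(X)\ \ge\ \big\langle\eta\ln r_v+e^{-r_v}\big\rangle+\eta\Big\langle\ln\frac{(v+1)\pi_v}{r_v}\Big\rangle-\frac{\eta}{2\kappa}\big\langle\mathrm E_v\Delta^2\big\rangle .\tag{6}$$

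*The first term of (6).* Let $\rho=(\ln X)/2$. If $r_v\ge\rho$, then $\eta\ln r_v\ge\eta\ln\rho$. Otherwise $e^{-r_v}\ge X^{-1/2}\ge\eta\ln\rho$, because $D\le\ln X$ and $X$ is large. By (5), the term is at least $\eta A\ln\rho=\Omega(D\ln\ln X/\kappa)$.

*The second term.* Let $A'=\frac1n\sum r_v/(v+1)$, summed over all trees and processors. Lemma 7 gives $A'\le3(X+1)$. By the log-sum inequality, the term is at least $\eta A\ln(A/A')$. By (5), $A/A'=\Omega(1/\kappa)$, so the term is at least $-O(D)$.

*The third term.* Let $w_k=(k+2)^{-2}$, so that $\sum_kw_k<1$, and write $\ln_+=\max(\ln,0)$. We have
$$0\le\Delta\le2\ln(k+2)+\ln_+(w_k/\mu_k),\qquad \ln(k+2)\le\ln D+\ln(1+k/D).$$
Using $(\ln_+y)^2\le y$ and $\ln^2(1+y)\le y$, we get
$$\mathrm E_v\Delta^2\le16\ln^2D+16\,\mathrm E_vk/D+2 .$$
Hence $\langle\mathrm E_v\Delta^2\rangle=O(\kappa^2A+Z/D)=O(\kappa X)$. So the third term subtracts only $O(\eta X)=O(D)$. ∎

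If $p$ is bounded or $D>\ln\ln p$, then $\Phi=O(D)$ and Proposition 3 suffices. Otherwise we take the better of the two stars. Its bound is at least any weighted average of the bounds in Propositions 3 and 4. With a small enough constant weight on the latter, the term $D/4$ absorbs the term $-O(D)$. This proves our last theorem.

**Theorem 3.** There are absolute constants $c,C>0$ such that the following holds. For all $p\ge3$ and $D\ge2$, there is a star with unit gaps and latencies in $[1,D]$ for which
$$T(n)\ge n-1+T(1)+c\,\Phi(p,D)-C$$
for all sufficiently large $n$.

## 4 Summary

On fully connected, one-ported systems in which messages may wait, a good single-block broadcast yields a good $n$-block broadcast, whatever the latencies. For arbitrary port speeds, broadcast and irregular all-to-all broadcast come within $O(T(1)+D)$ of the port-capacity bound. For unit gaps, the worst-case excess of $T(n)$ over $n-1+T(1)$ is $\Theta(\Phi(p,D))$, up to an additive constant. Any exact, approximate or heuristic single-block algorithm can supply the input to the constructions.

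We have not optimized the constants or implemented the schedules. Unlike those of [12], our schedules are computed centrally, and it would be useful to compute them locally for structured latencies. It is also open whether the bounds hold for integer latencies when messages may not wait, and how they change when several processors share a link of limited capacity.
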